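# Optimal dimension-free rates for quasi-Newton methods under monotonicity and Schatten-class smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable generalized equations $f(x)+F(x)\ni0$ in a Hilbert space, with $f$ smooth and monotone and $F$ maximal monotone. We give a Broyden-type method that uses at most two values of $f$ and one exactly solved linearized inclusion per iteration. If the error of the initial operator is Hilbert–Schmidt and $Df$ is Lipschitz in the Hilbert–Schmidt norm, then the residual is $O(k^{-3/2})$ from any starting point in the domain of $F$, with a constant independent of the dimension. Under operator norm assumptions the best such rate is $O(k^{-1})$. More generally, the same method attains $O(k^{-1-1/p})$ when the initial error is in the Schatten class of order $p\in[2,\infty)$ and $Df$ is Hölder continuous in that norm with exponent above $1/p$. If also $f+F$ is metrically subregular on a sufficiently large ball with a known constant, a restarted version converges r-superlinearly at an explicit global rate. For deterministic methods using values of $f$ in high dimension, the first rate is optimal up to a constant. The second is optimal up to a constant in the exponent and a factor $\sqrt k$, when the initial error is at least the reciprocal of the subregularity constant.

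**Keywords.** Generalized equation, monotone operator, Broyden update, Hilbert–Schmidt operator, metric subregularity, evaluation complexity.

**AMS Subject Classification (2020).** Primary: 90C53. Secondary: 47H05, 49J53, 65K15, 90C60.

## 1 Introduction

Let $X$ be a real Hilbert space. Our subject is the generalized equation
$$f(x)+F(x)\ni0,\tag{1}$$
where $f:X\to X$ is continuously Fréchet differentiable and $F:X\rightrightarrows X$ is maximal monotone. The solution set $S$ is assumed nonempty. With $f$ monotone, (1) covers monotone variational inequalities and convex–concave saddle point problems. A quasi-Newton method for (1) solves the inclusions
$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\tag{2}$$
in which the operators $B_k$ are built from values of $f$.

Aragón Artacho, Belyakov, Dontchev and López [2] studied (2) with the Broyden update [4], for $x_0$ near a solution $\bar x$ and $B_0$ near $Df(\bar x)$. Under regularity assumptions on $f+F$ they obtained q-superlinear convergence from two further hypotheses: $B_0-Df(\bar x)$ is Hilbert–Schmidt, and $Df$ is Lipschitz in the Hilbert–Schmidt norm. For equations, local results of this kind go back to Sachs [17] and Griewank [6], and explicit local rates are given in [12].

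We ask what these two hypotheses yield far from a solution, with a poor $B_0$ and without regularity. For monotone problems we determine the answer up to a constant. We state the hypotheses in a more general form.

**Definition 1.1** (Schatten norms). *For a compact operator $A$ on $X$ with singular values $\sigma_i$, put $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$. For a noncompact operator put $\|A\|_p=\infty$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.*

**Definition 1.2** (condition $\mathrm A(R)$). *Fix $2\le p<\infty$ and $1/p<\nu\le1$. Let $R>0$, and let $\delta,L\ge0$ be not both zero. The data $(f,x_0,B_0)$ satisfy condition $\mathrm A(R)$ when, for all $x,x'\in\mathbb B_{20R}(x_0)$ and $h\in X$,*
$$\langle Df(x)h,h\rangle\ge0,\tag{3}$$
$$\|B_0-Df(x_0)\|_p\le\delta,\qquad\|Df(x)-Df(x')\|_p\le L\|x-x'\|^\nu.\tag{4}$$
*We then write $H:=\delta+LR^\nu$.*

The hypotheses of [2] correspond to $p=2$ and $\nu=1$. Neither $\delta$ nor $L$ has to be small, and $Df$ itself need not be compact.

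**Definition 1.3** (metric subregularity on a set). *The mapping $f+F$ is metrically subregular on $U\subset X$ with constant $\kappa>0$ when*
$$d(x,S)\le\kappa\,d(0,f(x)+F(x))\quad\text{for all }x\in U.$$

If $f$ is only monotone and Lipschitz, the residual $d(0,f(x_k)+F(x_k))$ can be made $O(1/k)$ by combining extragradient steps with Halpern's anchoring [7]; see [19, 11, 5]. No better dimension-free rate is possible in that class [14, 19, 15]. The Newton proximal extragradient method of Monteiro and Svaiter [13] has an ergodic rate $O(k^{-3/2})$, but it evaluates $Df$ at every iteration. With approximate derivatives of fixed accuracy, a term of order $1/k$ returns [1].

The closest quasi-Newton result is due to Jiang and Mokhtari [8]. For monotone equations in $\mathbb R^d$ with $f$ and $Df$ Lipschitz, they bound a gap function by $O(\min\{k^{-1},\sqrt d\,k^{-5/4}\})$. This improves on $1/k$ once $k$ exceeds order $d^2$, and gives no improvement in infinite dimensions. For bilinear games, Karmarkar, O'Carroll and Sidford [9, 10] balance proximal steps against low-rank corrections of a model matrix. They reach about $\varepsilon^{-2/3}$ products with the matrix and its transpose. We use the same balance. The additional difficulty in (1) is that the operator to be learned changes with the iterate.

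Our main result is Theorem 4.2. Given $v_0\in f(x_0)+F(x_0)$ and any $t_0>0$, the method produces $v_k\in f(x_k)+F(x_k)$ with
$$\|v_k\|\le\max\Big\{\frac{CHR}{k^{1+1/p}},\ \frac{2R}{t_0}\,2^{-k/2}\Big\},\tag{5}$$
provided $\mathrm A(R)$ holds for some $R\ge d(x_0,S)+t_0\|v_0\|$. The constant $C$ depends only on $p$ and $\nu$, and the method uses none of $p,\nu,\delta,L,R$. In the setting of [8], (5) gives the rate $\sqrt d\,k^{-3/2}$ for the residual of the last iterate.

Theorem 4.5 adds metric subregularity on a ball, with a known constant $\kappa$. A restarted method then reduces the residual within $k$ iterations by the factor
$$2\Big(1+\frac{k^{1/p}}{1+\kappa H}\Big)^{-c'k}.$$
For $p=2$, a reduction by $\varepsilon\le1/2$ thus takes $O\big((\kappa H\log\frac1\varepsilon)^{2/3}+\log\frac1\varepsilon\big)$ evaluations.

The main tool is a Broyden update in which old corrections fade on all dyadic time scales at once. It follows a moving derivative at the cost, up to a constant, of learning a fixed one. Multiscale expansions of a moving target are known in online learning; see for example [20].

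We count only evaluations of $f$. As in [2], the linearized inclusions are solved exactly, and we do not estimate the cost of the linear algebra. Monotonicity is not assumed in [2], so our theorems do not contain those of [2].

Section 2 collects auxiliary facts. Section 3 describes the iteration and gives a condition on the operators $B_k$ that is sufficient for (5). Section 4 verifies this condition for the Broyden update. Section 5 proves lower bounds for deterministic methods by means of two examples.

The closed ball with center $x$ and radius $a$ is $\mathbb B_a(x)$, and $d(x,C)$ is the distance from $x$ to $C$. An operator norm without a subscript is the usual one. We write $r\otimes u$ for the operator $h\mapsto\langle u,h\rangle r$.

## 2 Preliminaries

We use the following standard facts; see [3, 16].

**Theorem 2.1** (maximal monotonicity). *Let $F$ be maximal monotone.*

*(i) If $A$ is a bounded, strongly monotone linear operator, then $Az+F(z)\ni b$ has exactly one solution for each $b\in X$.*

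*(ii) Let $f$ be continuous and monotone on a closed ball $U$ whose interior meets the domain of $F$, and let $N_U$ be the normal cone mapping of $U$. Then $f+F+N_U$ is maximal monotone. Hence its zero set is closed and convex, and its graph is sequentially closed in the weak–strong topology.*

**Lemma 2.2** (splitting). *Let $2\le p<\infty$, $\|A\|_p<\infty$ and $\lambda>0$. Then $A=A'+A''$ with*
$$\|A'\|_2^2\le\lambda^{2-p}\|A\|_p^p,\qquad\|A''\|\le\lambda.$$

*Proof.* Let $A'$ be the part of the singular value expansion of $A$ in which $\sigma_i>\lambda$. For those indices, $\sigma_i^2\le\lambda^{2-p}\sigma_i^p$. ∎

We also use Jensen's inequality in the form
$$\sum_{i=1}^n\eta_i^{-2}\ge n^3\Big(\sum_{i=1}^n\eta_i\Big)^{-2}\qquad(\eta_i>0).\tag{6}$$

## 3 Convergence under monotonicity

In this section the bounded linear operators $B_k$ are arbitrary. The method starts from $x_0$, a vector $v_0\in f(x_0)+F(x_0)$ and numbers $\eta_0=t_0>0$. We call $x_0$ the *anchor*. At iteration $k$ put
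$$\beta_k=\frac{\eta_k}{t_k+\eta_k},\qquad w_k=x_k+\beta_k(x_0-x_k),\qquad y_k=w_k-\beta_kt_kv_k.\tag{7}$$
A pair of points $(a,b)$ *fails the secant test* if
$$\|f(b)-f(a)-B_k(b-a)\|>\frac{\|b-a\|}{2\eta_k}.$$
In that case we record
$$u_k=\frac{b-a}{\|b-a\|},\qquad r_k=\frac{f(b)-f(a)-B_k(b-a)}{\|b-a\|}.\tag{8}$$

Iteration $k$ proceeds as follows.

- **(a)** If $\langle B_ku,u\rangle<-1/(2\eta_k)$ for some unit vector $u$, record $u_k=u$ and $r_k=-\langle B_ku,u\rangle u$, and make a null step.
- **(b)** Otherwise evaluate $f(y_k)$. If $(x_k,y_k)$ fails the secant test, make a null step.
- **(c)** Otherwise find $z_k$ with
$$f(y_k)+B_k(z_k-y_k)+F(z_k)+\frac{z_k-w_k}{\eta_k}\ni0,\tag{9}$$
and evaluate $f(z_k)$. If $(y_k,z_k)$ fails the secant test, make a null step.
- **(d)** Otherwise make a serious step.

A *null step* leaves $x_k,v_k,t_k$ unchanged and sets $\eta_{k+1}=\eta_k/2$. A *serious step* sets $x_{k+1}=z_k$, $t_{k+1}=t_k+\eta_k$, $\eta_{k+1}=2\eta_k$ and
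$$v_{k+1}=\frac{w_k-z_k}{\eta_k}+f(z_k)-f(y_k)-B_k(z_k-y_k).\tag{10}$$

When (c) is reached, $B_k+I/\eta_k$ is strongly monotone with constant $1/(2\eta_k)$, so (9) has exactly one solution. By (9) and (10), $v_k\in f(x_k)+F(x_k)$ for all $k$. The first $k$ iterations use at most $2k+1$ values of $f$. Every null step satisfies
$$\|r_k\|>\frac1{2\eta_k}.\tag{11}$$

The serious step is a preconditioned, variable-step form of the anchored extragradient step in [11, 5]. The function $V$ in the next proof is of the type used there and in [19]. The secant test is a relative error criterion in the manner of [18].

**Lemma 3.1.** *Let $R>0$ satisfy $R\ge d(x_0,S)+t_0\|v_0\|$, and let (3) hold on $\mathbb B_{20R}(x_0)$. Let $n_k$ be the number of null steps among the first $k$ iterations. Then for all $k$*
$$\eta_k\le t_k,\qquad\sum_{\text{null }i<k}\eta_i\le2t_k,\qquad k\le2n_k+\log_2(t_k/t_0),\tag{12}$$
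$$t_k\|v_k\|\le2R,\qquad\|x_k-x_0\|\le6R,\tag{13}$$
$$\|y_k-x_k\|\le8\beta_kR,\qquad\|z_k-x_k\|\le28\beta_kR,\tag{14}$$
$$\|x_{k+1}-x_k\|\le12R\log_2(t_{k+1}/t_k).\tag{15}$$
*The bound on $z_k$ applies whenever $z_k$ is computed. All these points lie in $\mathbb B_{20R}(x_0)$.*

*Proof.* The difference $t_k-\eta_k$ starts at zero. A serious step leaves it unchanged, and a null step increases it by $\eta_k/2$. This gives the first two claims in (12). The third follows from $t_02^{k-2n_k}=\eta_k\le t_k$. In particular $\beta_k\le1/2$ and $\eta_k/t_k\le2\beta_k$.

Translate so that $x_0=0$, and put
$$g_k=t_kv_k,\qquad V_k=\tfrac12\|g_k\|^2+\langle g_k,x_k\rangle.$$
We prove (13) and $V_k\le V_0$ by induction, and obtain (14) and (15) along the way. The case $k=0$ is clear. We now drop the index $k$ and mark the index $k+1$ by a plus sign.

Since $y-x=-\beta(x+g)$, the first bound in (14) holds. Suppose that $z$ is computed. We have $v-f(x)\in F(x)$, and (9) provides an element of $F(z)$. Monotonicity of $F$ gives
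$$\big\langle(B+I/\eta)(z-x),z-x\big\rangle\le\Big\langle\frac{w-x}\eta-v-\big[f(y)-f(x)-B(y-x)\big],\,z-x\Big\rangle.$$
No null step was made in (a) or (b), and so
$$\|z-x\|\le2\|w-x-\eta v\|+\|y-x\|.\tag{16}$$
Here $\|w-x-\eta v\|\le\beta\|x\|+2\beta\|g\|\le10\beta R$. This proves (14) and places $y$ and $z$ in $\mathbb B_{20R}(0)$.

A null step needs no further argument, so consider a serious step. Put $m=(w-z)/\beta$. Then
$$z=(1-\beta)x-\beta m,\qquad z+m=(1-\beta)(x+m),\qquad t=(1-\beta)t^+.$$
By monotonicity of $f+F$ on the ball,
$$\langle g^+,z+m\rangle-\langle g,x+m\rangle=t\langle v^+-v,x+m\rangle=-\frac t\beta\langle v^+-v,z-x\rangle\le0.$$
Next, $g-m=(z-y)/\beta$ and $g^+-m=t^+[f(z)-f(y)-B(z-y)]$. The secant test therefore gives
$$\|g^+-m\|\le\tfrac12\|g-m\|.\tag{17}$$
Combining the last two displays, we get
$$V^+-V\le\tfrac12\|g^+-m\|^2-\tfrac12\|g-m\|^2\le-\tfrac38\|g-m\|^2.\tag{18}$$

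Write $D=d(0,S)$. Every solution $\bar x$ in the ball satisfies $\langle g^+,z-\bar x\rangle\ge0$. Hence
$$\tfrac12\|g^+\|^2-D\|g^+\|\le V^+\le V_0=\tfrac12\|g_0\|^2,$$
and so $\|g^+\|\le2D+\|g_0\|\le2R$. By (17), $\|m\|\le2\|g^+\|+\|g\|\le6R$. As $z$ is a convex combination of $x$ and $-m$, we get $\|z\|\le6R$.

Finally, $\|z-x\|=\beta\|x+m\|\le12\beta R$ and $\beta=1-t/t^+\le\log_2(t^+/t)$. This is (15). ∎

For an integer $e\ge0$, the $e$-th *epoch* is the set of iterations with $2^et_0\le t_k<2^{e+1}t_0$.

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, suppose that there are $K>0$ and $p\in[2,\infty)$ with the following property. In each epoch containing at least $n\ge1$ null steps, the first $n$ of them satisfy*
$$\sum\|r_i\|^2\le K^2n^{1-2/p}.\tag{19}$$
*Then for all $k\ge1$*
$$\|v_k\|\le\max\Big\{\frac{700KR}{k^{1+1/p}},\ \frac{2R}{t_0}\,2^{-k/2}\Big\}.$$
*Moreover, $x_k$ converges in norm to the solution of (1) nearest to $x_0$.*

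*Proof.* Put $\alpha=p/(p+1)\ge2/3$. Consider the first $n$ null steps of epoch $e$, and let $a=2^et_0$. By (12), their parameters $\eta_i$ sum to at most $4a$. From (6), (11) and (19),
$$\frac{n^3}{64a^2}\le K^2n^{1-2/p},\qquad\text{that is,}\qquad n\le(8Ka)^\alpha.$$
Summing over the epochs gives $n_k\le3(8Kt_k)^\alpha$. By (12),
$$k\le6(8Kt_k)^\alpha+\log_2(t_k/t_0).$$
One of the two terms on the right is at least $k/2$. Hence $t_k\ge k^{1+1/p}/(350K)$ or $t_k\ge t_02^{k/2}$, and the bound on $v_k$ follows from (13).

We turn to convergence. Apply Theorem 2.1(ii) with $U=\mathbb B_{20R}(x_0)$, and let $\bar x$ be the projection of $x_0$ onto the zero set of $f+F+N_U$. This point is interior to $U$, so it is the solution of (1) nearest to $x_0$. Since $v_k\to0$, every weak cluster point of $\{x_k\}$ lies in that zero set. Thus
$$\limsup_k\,\langle x_0-\bar x,x_k-\bar x\rangle\le0.$$

In a serious step, $\eta v^+=w-z+\beta(g^+-m)$ and $\langle v^+,z-\bar x\rangle\ge0$. With $\zeta=\langle x_0-\bar x+g^+-m,\,z-\bar x\rangle$, this yields
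$$\|z-\bar x\|^2\le(1-\beta)\langle x-\bar x,z-\bar x\rangle+\beta\zeta,$$
and consequently
$$t^+\|z-\bar x\|^2\le t\|x-\bar x\|^2+2(t^+-t)\zeta.$$
The sequence $V_k$ is bounded by (13), so (17) and (18) give $g^+-m\to0$ along the serious steps. Hence $\limsup\zeta\le0$. Summing the last display and dividing by $t_k\to\infty$ shows that $x_k\to\bar x$. ∎

## 4 Convergence of the Broyden update

A *clock* is a nondecreasing sequence $\theta_k\ge0$ that does not change in null steps. Put
$$\pi_j=\frac1{(j+1)(j+2)},\qquad\omega(\theta,\theta')=\sum\big\{\pi_j:\ j\ge0,\ \lfloor2^j\theta\rfloor=\lfloor2^j\theta'\rfloor\big\}.$$
Then $\omega(\theta,\theta)=\sum_j\pi_j=1$. If $J$ is the first index at which the two integer parts differ, then $\omega(\theta,\theta')=J/(J+1)$. We define
$$B_k=B_0+\sum_{\text{null }i<k}\omega(\theta_i,\theta_k)\,r_i\otimes u_i.\tag{20}$$

After a null step, $B_{k+1}=B_k+r_k\otimes u_k$. In cases (b) and (c) this is exactly the Broyden update, by (8). In case (a) it is the least change that makes $\langle B_{k+1}u_k,u_k\rangle$ nonnegative. As the clock advances, earlier corrections lose weight.

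**Proposition 4.1.** *Assume $\mathrm A(R)$, and let $B_k$ be given by (20). Let $\mathcal K$ be a finite initial segment of $\{k:\theta_k\in[e,e+1)\}$, where $e$ is an integer, and let $\mathcal K$ contain $n\ge1$ null steps. Suppose that:*

*(i) the points $x_k,y_k,z_k$ computed for $k\in\mathcal K$ lie in $\mathbb B_{20R}(x_0)$, and $\|x_k-x_l\|\le96R|\theta_k-\theta_l|$ for $k,l\in\mathcal K$;*

*(ii) for the null steps $k\in\mathcal K$ there are numbers $\gamma_k\in[0,1]$, with $\sum\gamma_k\le40$, such that $y_k$ and $z_k$ (if computed) lie within $28R\gamma_k$ of $x_k$.*

*Then, with a constant $c\ge1$ depending only on $p$ and $\nu$,*
$$\sum_{\text{null }k\in\mathcal K}\|r_k\|^2\le c^2H^2n^{1-2/p}.$$

*Proof.* To each null step $k\in\mathcal K$ we attach an operator $G_k$ with
$$\langle r_k,(G_k-B_k)u_k\rangle\ge\|r_k\|^2,\qquad\|G_k-Df(x_k)\|\le28H\gamma_k^\nu.\tag{21}$$
In case (a), take $G_k=Df(x_k)$ and use (3). In cases (b) and (c), take the mean of $Df$ over the segment that failed the test. Then $r_k=(G_k-B_k)u_k$, and the second inequality follows from (4) and (ii).

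We next expand the derivative along the clock. A *cell* of level $j\ge0$ is an interval $[i2^{-j},(i+1)2^{-j})$, with $i$ an integer, that contains $\theta_k$ for some $k\in\mathcal K$. There are at most $2^j$ cells of level $j$. For a cell $I$, let $j(I)$ be its level and $k(I)$ the first $k\in\mathcal K$ with $\theta_k\in I$. Let $I_j(k)$ be the cell of level $j$ containing $\theta_k$. Put
$$\Delta_I=\begin{cases}Df(x_{k(I)})-B_0,&j(I)=0,\\Df(x_{k(I)})-Df(x_{k(\hat I)}),&j(I)\ge1,\end{cases}$$
where $\hat I$ is the cell of the previous level containing $I$. By (4) and (i),
$$\|\Delta_I\|_p\le192H\,2^{-\nu j(I)},\qquad\sum_{j\ge0}\Delta_{I_j(k)}=Df(x_k)-B_0.\tag{22}$$

Let $\lambda=Hn^{-1/p}$. Split $\Delta_I=\Delta_I'+\Delta_I''$ by Lemma 2.2 with the threshold $\lambda\pi_{j(I)}$. Then
$$\Big\|\sum_j\Delta''_{I_j(k)}\Big\|\le\lambda\tag{23}$$
for every $k\in\mathcal K$, and
$$\sum_I\frac{\|\Delta_I'\|_2^2}{\pi_{j(I)}}\le(192H)^p\lambda^{2-p}\sigma,\qquad\sigma:=\sum_{j\ge0}2^{j(1-\nu p)}\pi_j^{1-p}.\tag{24}$$
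The series $\sigma$ converges because $\nu p>1$.

The operators $B_k$ have a corresponding expansion. Put
$$C_I^k=\pi_{j(I)}\sum_{\text{null }i<k,\ \theta_i\in I}r_i\otimes u_i,\qquad\Psi_k=\sum_I\frac{\|C_I^k-\Delta_I'\|_2^2}{\pi_{j(I)}}.$$
By (20), $B_k=B_0+\sum_jC^k_{I_j(k)}$. At the first index of $\mathcal K$ all the $C_I^k$ vanish, so there $\Psi_k$ is bounded by (24).

A serious step does not change $\Psi$. A null step $k$ adds $\pi_jr_k\otimes u_k$ to $C^k_{I_j(k)}$ for each $j$. Therefore, by (22),
$$\begin{aligned}\Psi_{k+1}-\Psi_k&=\sum_j\Big(2\big\langle r_k,(C^k_{I_j(k)}-\Delta'_{I_j(k)})u_k\big\rangle+\pi_j\|r_k\|^2\Big)\\&=2\Big\langle r_k,\Big(B_k-Df(x_k)+\sum_j\Delta''_{I_j(k)}\Big)u_k\Big\rangle+\|r_k\|^2.\end{aligned}$$
With $\xi_k=\lambda+28H\gamma_k^\nu$, the estimates (21) and (23) give
$$\Psi_{k+1}-\Psi_k\le-\|r_k\|^2+2\xi_k\|r_k\|\le-\tfrac12\|r_k\|^2+2\xi_k^2.$$
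We sum over the null steps and use $\Psi\ge0$:
$$\sum\|r_k\|^2\le2(192H)^p\lambda^{2-p}\sigma+8n\lambda^2+8\cdot28^2H^2\sum\gamma_k^{2\nu}.$$
Since $\gamma_k\le1$, $\nu>1/p$ and $2/p\le1$, concavity gives
$$\sum\gamma_k^{2\nu}\le\sum\gamma_k^{2/p}\le40\,n^{1-2/p}.$$
The claim follows with $c^2=2\cdot192^p\sigma+8+320\cdot28^2$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $v_0\in f(x_0)+F(x_0)$ and $t_0>0$. Assume $\mathrm A(R)$ for some $R\ge d(x_0,S)+t_0\|v_0\|$. Run the method of Section 3 with the update (20) and the clock $\theta_k=\log_2(t_k/t_0)$. Then (5) holds for all $k\ge1$, with $C$ depending only on $p$ and $\nu$. Moreover, $x_k$ converges in norm to the solution of (1) nearest to $x_0$.*

*Proof.* Epoch $e$ is the set $\{k:\theta_k\in[e,e+1)\}$. Hypothesis (i) of Proposition 4.1 follows from Lemma 3.1. For (ii), take $\gamma_k=\beta_k$ and use (14). By (12), the null steps of the epoch satisfy
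$$\sum\beta_k\le\frac1{2^et_0}\sum\eta_k\le4.$$
Thus (19) holds with $K=cH$, and Theorem 3.2 applies. ∎

**Corollary 4.3.** *Let $X=\mathbb R^d$. Let $f$ be monotone and $L_1$-Lipschitz, and let $Df$ be $L_2$-Lipschitz in the operator norm. Take $B_0=0$, $v_0\ne0$ and $R=d(x_0,S)+t_0\|v_0\|$. Then, with an absolute constant $C$,*
$$\|v_k\|\le\max\Big\{\frac{C\sqrt d\,(L_1R+L_2R^2)}{k^{3/2}},\ \frac{2R}{t_0}\,2^{-k/2}\Big\}.$$

*Proof.* Use $\|A\|_2\le\sqrt d\,\|A\|$ and Theorem 4.2 with $p=2$, $\nu=1$. ∎

**Remark 4.4.** The method does not depend on $p$, so Theorem 4.2 also gives rates under weaker smoothness.

If (4) holds with $0<\nu\le1/p$, then it holds with any $q>1/\nu$ in place of $p$. The residual is then $O(k^{-1-1/q})$ for every such $q$.

Suppose instead that $Df-B_0$ is bounded in the Hilbert–Schmidt norm and Lipschitz in the operator norm. The inequality $\|A\|_q\le\|A\|_2^{2/q}\|A\|^{1-2/q}$ then gives the rate $O(k^{-1-1/q})$ for every $q>3$. We do not know whether the rates in this remark are optimal.

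We now add metric subregularity, with a known constant $\kappa$. The *restarted method* works in rounds and keeps two integers $s$ and $\ell$, both initially zero. A round that begins at the pair $(x,v)$ is of one of two kinds.

- **Anchored round ($\ell=0$).** Run the method of Section 3 from $(x,v)$, with anchor $x$ and initial values $t=\eta=\kappa$, until $t\ge8\kappa$. Then replace $(s,\ell)$ by $(s+1,1)$.
- **Plain round ($\ell\ge1$).** Perform one iteration (a)–(d) with $w=y=x$ and $\eta=5\kappa2^\ell$; the variable $t$ is not used. After a null step, replace $\ell$ by $\ell-1$. After a serious step, replace $(s,\ell)$ by $(s+\ell,\ell+1)$.

A plain round is a step of (2) with a proximal term. Iterations are numbered consecutively across rounds, and $B_k$ is always given by (20). The clock is
$$\theta=1-2^{-s}\ \text{ in plain rounds},\qquad\theta=1-2^{-s}+2^{-s-3}\log_2(t/\kappa)\ \text{ in anchored rounds}.$$

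**Theorem 4.5.** *Let $0\ne v_0\in f(x_0)+F(x_0)$ and $R=2\kappa\|v_0\|$. Assume $\mathrm A(R)$, and let $f+F$ be metrically subregular on $\mathbb B_{20R}(x_0)$ with constant $\kappa$. Then the iterates of the restarted method converge to some $\bar x\in S$, and for all $k\ge1$*
$$\min_{i\le k}\|v_i\|\le2\|v_0\|\rho_k,\qquad\|x_k-\bar x\|\le192R\rho_k,\qquad\rho_k:=\Big(1+\frac{k^{1/p}}{1+\kappa H}\Big)^{-c'k}.$$
*The constant $c'>0$ depends only on $p$ and $\nu$. In particular, the convergence is r-superlinear.*

*Proof.* We first show that at the beginning of each round
$$\|v\|\le2^{-s}\|v_0\|,\qquad\|x-x_0\|\le12R(1-2^{-s}),\qquad\ell\le s.\tag{25}$$
The third inequality follows from the rules, because $s\ge1$ in every plain round. We prove the other two by induction.

In an anchored round, $d(x,S)+\kappa\|v\|\le2^{-s}R$ and $\mathbb B_{20\cdot2^{-s}R}(x)\subset\mathbb B_{20R}(x_0)$. So Lemma 3.1 applies with $2^{-s}R$ in place of $R$. The round moves the iterate by at most $6R2^{-s}$. It ends with $8\kappa\le t<16\kappa$, hence with a residual of norm at most $2^{-s-1}\|v_0\|$.

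In a plain round in which $z$ is computed, the derivation of (16) gives
$$\|z-x\|\le2\eta\|v\|\le5R\,2^{\ell-s},\tag{26}$$
so $z\in\mathbb B_{20R}(x_0)$. If the step is serious, then $\eta v^+=x-z+h$ with $\|h\|\le\|z-x\|/2$. For every solution $x'$ in the ball,
$$0\le\langle\eta v^+,z-x'\rangle\le-\tfrac12\|z-x\|^2+\tfrac32\|z-x\|\,\|x-x'\|.$$
Hence $\|z-x\|\le3d(x,S)\le3\kappa\|v\|\le\frac32R2^{-s}$. It follows that $\|v^+\|\le\frac32\|z-x\|/\eta\le2^{-\ell}\|v\|$. This proves (25).

Next we apply Proposition 4.1 with $e=0$. The clock is nondecreasing and stays in $[0,1)$. Within an anchored round, (15) gives $\|x_{k+1}-x_k\|\le96R(\theta_{k+1}-\theta_k)$. This remains true for the last step of the round, since $t<16\kappa$ there. It also holds for a serious plain step, in which the clock advances by at least $2^{-s-1}$. So hypothesis (i) is satisfied.

For (ii), take $\gamma_k=2^{-s}\beta_k$ in anchored rounds. By (12), the null steps of one such round have $\sum\eta_k\le16\kappa$, so all anchored rounds contribute at most $32$ to $\sum\gamma_k$.

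In plain rounds take $\gamma_k=2^{\ell-s}$, as (26) permits. A run of consecutive plain null steps follows a round that raised $s$ from some value $s'$. The first $\gamma_k$ of the run is at most $2^{1-s'}$, and each later one is half of its predecessor. Different runs have different $s'$, so together they contribute at most $8$.

Fix $k$, and put $Q=k^{1/p}/(1+\kappa H)$. Proposition 4.1 and (11) give
$$\sum_{\text{null }i<k}(\kappa/\eta_i)^2\le4c^2k/Q^2.\tag{27}$$
Let $s$ and $\ell$ now denote the values after $k$ iterations. We claim that
$$s+1\ge c'k\log_2(1+Q).\tag{28}$$
Since $\log_2(1+Q)\le k$, we may assume $k\ge12$.

*Case 1: at least $k/2$ iterations belong to anchored rounds.* Let $M\le s+1$ be the number of anchored rounds begun. Each of them except the first is immediately preceded by a plain null step with $\eta=10\kappa$. Consider these $M-1$ steps together with all null steps of the anchored rounds, and let $n$ be their total number. Their parameters $\eta_i$ sum to at most $26\kappa M$.

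By (12), an anchored round with $n'$ null steps has at most $2n'+3$ iterations. Thus $k/2\le3(n+1)$, and $n\ge k/12$. Now (6) and (27) give $n^3/(26M)^2\le4c^2k/Q^2$. Hence $M\ge kQ/(2200c)$, which implies (28).

*Case 2: at least $k/2$ iterations are plain.* The integer $\ell$ starts at zero and moves by unit steps. A move from $j-1$ up to $j$ increases $s$ by $\max\{1,j-1\}\ge j/2$. Let $n$ be the number of plain null steps, that is, of downward moves.

If $n<k/8$, then $\ell\ge k/4$. Hence $s\ge\ell^2/4\ge k^2/64$, which implies (28).

If $n\ge k/8$, let $\bar\ell\ge1$ be the mean of the values of $\ell$ at those null steps. Each move down from $j$ is preceded by its own move up to $j$, so $s\ge n\bar\ell/2\ge k\bar\ell/16$. By (27) and Jensen's inequality, $n4^{-\bar\ell}/25\le4c^2k/Q^2$, so $Q\le29c\,2^{\bar\ell}$. Hence $\log_2(1+Q)\le\bar\ell\log_2(60c)$, and (28) follows again.

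By (28), $2^{-s}\le2\rho_k$, and (25) gives the bound on the residuals. Since $1-2^{-s}\le\theta_l<1$ for all $l\ge k$, hypothesis (i) shows that the iterates converge to a point $\bar x$ with $\|x_k-\bar x\|\le96R2^{-s}$. The graph of $f+F$ is closed, so $\bar x\in S$. ∎

## 5 Two examples

In this section $X=\ell^2$, although dimension $2N+4$ would suffice. An *$N$-evaluation method* is any deterministic procedure of the following kind. It is given $x_0,v_0,B_0,F$ and the constants in the assumptions. It evaluates $f$ at $N$ adaptively chosen points of $X$ and then returns a point $q$.

Both examples have $F=0$ and $x_0=0$. They adapt the classical construction of a hidden chain of orthonormal vectors [14, 15]. Let $n=N+2$ and $\lambda>0$. For orthonormal vectors $e_0,\dots,e_n$, define $E$ by
$$Ee_i=\lambda(e_i-e_{i+1})\quad(1\le i<n),\qquad Ee_n=\lambda e_n,$$
and $E=0$ on $\{e_1,\dots,e_n\}^\perp$. On the span of $e_1,\dots,e_n$ we have $E=\lambda(I-T)$ with $\|T\|\le1$. Hence
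$$\|E\|_p\le2\lambda n^{1/p},\qquad\|E^*h\|^2\le2\lambda\langle Eh,h\rangle\quad\text{for all }h.\tag{29}$$

**Lemma 5.1.** *Suppose that a deterministic procedure knows $e_0$ and $e_1$, obtains $N$ products $Eq_1,\dots,Eq_N$ at points of its choice, and returns $q$. Then $e_2,\dots,e_n$ can be chosen so that $q\perp e_n$.*

*Proof.* Put $q_{N+1}=q$. Once $q_j$ has been selected, choose $e_{j+1}$ orthogonal to $e_0,\dots,e_j$ and to $q_1,\dots,q_j$. For $j\le N$ we then have
$$Eq_j=\lambda\sum_{i=1}^j\langle q_j,e_i\rangle(e_i-e_{i+1}),$$
and the later choices do not affect this vector. ∎

The first example is linear.

**Theorem 5.2.** *Let $\delta,D,\kappa>0$, and fix an $N$-evaluation method. Each of the following holds for some affine monotone $f$ and some $B_0$ with $\|B_0-Df(x_0)\|_p\le\delta$.*

*(i) We have $d(x_0,S)\le D$, $\|v_0\|\le\delta D$ and*
$$\|f(q)\|\ge\frac{\delta D}{2(N+2)^{1+1/p}}.$$

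*(ii) The mapping $f$ is metrically subregular on $X$ with constant $\kappa$, $v_0\ne0$, and*
$$\|f(q)\|\ge\frac{\|v_0\|}{\sqrt{N+2}}\Big(1+\frac{2(N+2)^{1/p}}{\kappa\delta}\Big)^{-(N+1)}.$$

*Proof.* For $\mu\ge0$ and $b>0$, take
$$\lambda=\frac\delta{2n^{1/p}},\qquad f(x)=\mu x+Ex-be_1,\qquad B_0=\mu I.$$
By (29), $f$ is monotone and $\|B_0-Df(x_0)\|_p\le\delta$. By Lemma 5.1 we may assume $q\perp e_n$.

Let $h=\sum_{i=1}^n(1+\mu/\lambda)^{i-1}e_i$. Then $(\mu I+E)^*h$ is a multiple of $e_n$, so $\langle f(q),h\rangle=-b$. Hence
$$\|f(q)\|\ge b\,n^{-1/2}(1+\mu/\lambda)^{-(n-1)}.$$

For (i), take $\mu=0$ and $b=\lambda D/\sqrt n$. The point $Dn^{-1/2}\sum_{i=1}^ne_i$ is then a solution of norm $D$. For (ii), take $\mu=1/\kappa$, so that $f$ is strongly monotone with constant $1/\kappa$. ∎

For $\kappa\delta\ge1$, part (ii) matches Theorem 4.5 with $L=0$, up to the constant in the exponent and the factor $\sqrt{N+2}$.

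The second example shows that the term $LR^\nu$ in (5) is needed even when $B_0$ is the exact derivative.

**Theorem 5.3.** *Let $L,D>0$, and fix an $N$-evaluation method. There is an $f$ satisfying $\mathrm A(2D)$, with $B_0=Df(x_0)$ and Hölder constant $L$, such that $d(x_0,S)\le D$, $\|v_0\|\le LD^{1+\nu}$ and*
$$\|f(q)\|\ge\frac{10^{-6}LD^{1+\nu}}{(N+2)^{1+1/p}}.$$

*Proof.* Put
$$a=\frac D2,\qquad\lambda=\frac{La^\nu}{153600\,n^{1/p}},\qquad\Lambda=2\cdot80^2\lambda,\qquad b=\frac{\lambda a}{\sqrt n}.$$
Writing $s=\langle x,e_0\rangle$, define
$$f(x)=\Lambda(s-a)e_0+(s/a)^2Ex-be_1.$$
The point $ae_0+an^{-1/2}\sum_{i=1}^ne_i$ is a solution of norm less than $D$. Also $\|f(0)\|\le\Lambda a+b\le LD^{1+\nu}$, and
$$Df(x)=\Lambda e_0\otimes e_0+2sa^{-2}(Ex)\otimes e_0+(s/a)^2E.$$
Neither $f(0)$ nor $Df(0)$ depends on $e_2,\dots,e_n$.

We check $\mathrm A(2D)$ on the ball $\|x\|\le40D=80a$. By (29), $|\langle Ex,h\rangle|\le80a(2\lambda\langle Eh,h\rangle)^{1/2}$ there. Therefore
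$$\langle Df(x)h,h\rangle\ge\Big(\Lambda^{1/2}|\langle h,e_0\rangle|-\frac{|s|}a\langle Eh,h\rangle^{1/2}\Big)^2\ge0.$$
On the same ball, $Df$ is Lipschitz in $\|\cdot\|_p$ with constant $480\|E\|_p/a$. The diameter of the ball is $160a$, so the Hölder constant of order $\nu$ is at most $76800\|E\|_p/a^\nu\le L$.

A value $f(x)$ is determined by $x$, $e_0$, $e_1$ and $Ex$. So by Lemma 5.1 we may assume $q\perp e_n$. Then $\langle f(q),\sum_{i=1}^ne_i\rangle=-b$. Hence $\|f(q)\|\ge\lambda a/n$, which gives the claim. ∎

**Corollary 5.4.** *Fix $p,\nu,\delta,L$ as in Definition 1.2, and let $D>0$. Consider the problems (1) in $\ell^2$ that satisfy $\mathrm A(2D)$, $d(x_0,S)\le D$ and $0<\|v_0\|\le(\delta+LD^\nu)D$. For $N\ge3$, the least worst-case residual $d(0,f(q)+F(q))$ attainable by an $N$-evaluation method is*
$$\frac{(\delta+LD^\nu)\,D}{N^{1+1/p}},$$
*up to positive factors depending only on $p$ and $\nu$.*

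*Proof.* For the upper bound, apply Theorem 4.2 with $t_0=D/\|v_0\|$, $R=2D$ and $k=\lfloor(N-1)/2\rfloor$. For the lower bound, use Theorem 5.2(i) if $\delta\ge LD^\nu$, and Theorem 5.3 otherwise. ∎
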